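# Inapproximability of Data Gathering Trees in Layered and Undirected Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how to route one message from every node of an $n$-node network to a root, along a tree and without aggregation, so that the busiest node sends as few messages as possible. A $(1+\ln n)$-approximation is known, and Levin, Segal and Shpungin showed that a ratio below $\frac13\log_2 n$ is NP-hard in general directed graphs. Their reduction, like that of Chen et al. for confluent flows, gives nothing for layered or undirected networks. For layered networks with an unbounded number of layers, we prove that ratio $(\frac12-\varepsilon)\ln n$ is NP-hard. Since $\frac12\ln n>0.346\log_2 n$, this strengthens their theorem in both the graph class and the constant. For undirected networks, we prove a lower bound of $\Omega(\log\log n)$ unless $\mathcal P=\mathcal{NP}$, and of $\Omega(\log n/\log\log n)$ under the Exponential Time Hypothesis. The last bound holds even if the network without its root is planar and has maximum degree four.**

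## I. Introduction

A sensor network usually reports to its base station over a *data gathering tree*. When messages cannot be aggregated, a node transmits once for every node in its subtree. The largest subtree below the base station therefore determines the work of the most congested node, and a good tree keeps this subtree small.

Levin, Segal and Shpungin [1] call this the *scheduling model*. They prove that, with one message per node, the optimum cannot be approximated better than $\frac13\log_2 n$ unless $\mathcal P=\mathcal{NP}$. Their hard networks need both one-way links and directed cycles. Two basic kinds of network are thus left uncovered.

**Layered networks** – Nodes are arranged in tiers, and every link leads one tier closer to the root. Any network becomes layered once messages are required to follow minimum-hop paths.

**Undirected networks** – Every link works in both directions, as is needed when transmissions are acknowledged.

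The obstacle is the source of the reduction. It starts from the two disjoint paths problem, which is solvable in polynomial time in acyclic graphs [3] and in undirected graphs [4]. To our knowledge, a constant approximation ratio had not been excluded for either class. We exclude it for both.

The rest of this section gives the model, the results and the earlier work. Section II treats layered graphs, Section III treats undirected graphs, and Section IV concludes.

### A. Definition of terms and network model

A network is a directed graph $G=(V,E)$ with $n$ nodes and a root $r$ that is reachable from every node. We use the following terms.

- A *data gathering tree* $T$ gives each node $v\ne r$ a parent among its out-neighbors, so that following parents always leads to $r$. The resulting path from $v$ is the *route* of $v$.
- A *branch* is the subtree rooted at a child of $r$. Two nodes whose routes share a node other than $r$ lie in the same branch.
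- $G$ is *layered* if $V$ can be partitioned into $X_1=\{r\},X_2,X_3,\dots$ so that every edge goes from some $X_i$ to $X_{i-1}$. The number of layers is not fixed.
- $G$ is *undirected* if every edge is present in both directions.
- $\log$ is the logarithm to base 2, and $\ln$ is the natural logarithm.

**[Minimum data gathering with unit messages (1-minDGS)]**
**Input:** A network $G$ with root $r$.
**Output:** A data gathering tree $T$.
**Objective:** Minimize the number of nodes in the largest branch of $T$.

The optimal value is denoted by $OPT$. Algorithms are deterministic, and their approximation ratios need only hold for sufficiently large $n$. We use the Exponential Time Hypothesis (ETH) [16] through its consequence that 3-SAT on $\nu$ variables cannot be solved in time $2^{o(\nu)}$.

### B. Our contribution

Table 1 lists our lower bounds. They hold with one message per node, and hence also for general message quantities.

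| Networks | Ratio excluded in polynomial time | Assumption | Statement |
|---|---|---|---|
| Layered | $(\frac12-\varepsilon)\ln n$ | $\mathcal P\ne\mathcal{NP}$ | Theorem 1 |
| Undirected, minimum-hop trees only | $(\frac12-\varepsilon)\ln n$ | $\mathcal P\ne\mathcal{NP}$ | Corollary 1 |
| Undirected, $G-r$ planar | every constant | $\mathcal P\ne\mathcal{NP}$ | Theorem 2(a) |
| Undirected, $G-r$ planar | $(\log n)^{1-\varepsilon}$ | $\mathcal{NP}$ is not in quasi-polynomial time | Theorem 2(b) |
| Undirected, $G-r$ planar | $c\log n/\log\log n$ | ETH | Theorem 2(c) |
| Undirected | $c\log\log n$ | $\mathcal P\ne\mathcal{NP}$ | Theorem 3 |

*Table 1: Lower bounds for 1-minDGS. Here $\varepsilon>0$ is arbitrarily small and $c>0$ is an absolute constant. The best earlier bound we know for these classes is $3/2$.*

Ratio $1+\ln n$ is achievable in every network [2]. So the layered case is now determined up to a factor of $2+o(1)$. Under ETH, the undirected case is determined up to a factor of $O(\log\log n)$.

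Both reductions use the fact that a route can cut other nodes off from the root and so force them into its own branch. We build gadgets that a route can cross for free only by solving a hard problem.

### C. Previous work

The problem is the unit-demand case of minimum-congestion confluent flow. Let $k$ be the in-degree of the root. Chen et al. [2] gave a $(1+\ln k)$-approximation and proved that ratio $\frac12\log k$ is NP-hard in general directed graphs with general demands. Their constant is larger than ours, and we do not improve it for unrestricted directed graphs. Their reduction also starts from two disjoint paths, so it does not apply to the classes studied here. Levin et al. [1] adapted it to unit messages.

For layered graphs, a lower bound of $3/2$ was derived in [1] from the scheduling result of Lenstra et al. [5]. Zhu et al. [6] proved the same factor for the lifetime of sensor networks with equal batteries. Lifetime maximization over minimum-hop trees was studied by Shan et al. [7]. Shepherd and Vetta [8] proved nearly logarithmic hardness for *maximum* confluent flow in undirected graphs, and Golin et al. [9] proved logarithmic hardness for directed confluent flows over time. Both reductions rely on non-uniform capacities, which our model does not have.

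Several of our ingredients are borrowed. Following one route through many copies of a gadget comes from [2], and replacing weights by groups of unit nodes appears in [1]. Sharing one new path to the root among many old ones is suggested by the harmonic gap example of [2]. A chain of two-sided variable blocks goes back to Even et al. [10], and clause nodes that such a chain can disconnect are used by van 't Hof et al. [11]. Amplifying a gap with an expander is standard; see, for example, [12].

## II. Layered graphs

We reduce from the following problem, in which $\alpha$ is a constant.

**Gap maximum coverage:**
**Instance:** Sets $S_1,\dots,S_R$ with union $U$, and an integer $1\le h\le R$.
**Question:** Do some $h$ of the sets cover $U$ (a *yes-instance*), or does every choice of at most $h$ sets miss at least $\alpha|U|$ elements (a *no-instance*)?

Feige proved that this problem is NP-hard for every $0<\alpha<1/e$ [13, Theorem 5.3 and its proof]; see also [14, Section 9.2].

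### A. The construction

The parameters are a rational $\alpha\in(0,1/e)$ and positive integers $D$ and $L$. Put $B=\lceil (D+1)/e\rceil$.

*1) Ladders:* A *ladder* has upper nodes $a_0,\dots,a_R$ and lower nodes $b_1,\dots,b_{R+1}$. For each $1\le p\le R$ it has

- the *rail edges* $a_{p-1}\to a_p$ and $b_p\to b_{p+1}$,
- the *rung* $a_p\to b_p$,
- the *bypass* $a_{p-1}\to b_{p+1}$.

Choosing the set $S_p$ will correspond to the path
$$\Pi_p=(a_0,\dots,a_{p-1},b_{p+1},\dots,b_{R+1}),$$
which avoids both ends of rung $p$.

*2) Tests:* A *test* contains $h$ ladders in series, with an edge from $b_{R+1}$ of each ladder to $a_0$ of the next. Its *input* is $a_0$ of the first ladder, and its *output* is $b_{R+1}$ of the last.

The test also contains an *element node* for each $u\in U$. Whenever $u\in S_p$, this node has an edge to $a_p$ in every ladder of the test. Finally, every node $b_p$ with $p\le R$ has an edge to one node outside the test, called the *collector* of the test.

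A test is acyclic and has $\Lambda=|U|+h(2R+2)$ nodes.

*3) Wires:* A *wire born at stage $\tau$* consists of a start node followed by one test for each stage $t$ with $\tau\le t<L$. Edges lead from the start node to the input of the first test, from each output to the next input, and from the last output to $r$. If $\tau\ge L$, the start node has an edge directly to $r$.

One initial wire is born at stage 0. For $t=0,\dots,L-1$ in turn, split the tests of stage $t$ into as few groups of size at most $B$ as possible. The tests in a group share one new collector. This collector is the start node of a new wire, born at stage $t+D$.

Thus a route that leaves a test through its collector skips ahead by $D$ stages. It will pay for all of them at the collector, and the delay keeps the number of wires small.

*4) Layers:* Number the nodes of each test $1,\dots,\Lambda$ in topological order. Assign times as follows:

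- the initial start node has time $0$;
- node $j$ of a stage-$t$ test has time $t(\Lambda+1)+j$;
- the collector of a stage-$t$ test has time $(t+1)(\Lambda+1)$;
- the root has time $L(\Lambda+1)+1$.

Every edge increases time. Subdivide the edges so that each one increases time by exactly one. The graph is now layered. We continue to describe routes by their original nodes.

A test, or a start node, *owns* its original nodes and the subdivision nodes on their outgoing edges. A node of a test has out-degree at most $\Lambda$, and an edge receives at most $L(\Lambda+1)$ subdivision nodes. So each test and each start node owns at most $W=3L\Lambda^3$ nodes.

*5) Leaves:* Put
$$M=(L+B+1)W,\qquad Y=\lceil \alpha D|U|M\rceil .$$
Attach $M$ leaves to every element node and $Y$ leaves to every collector. A *leaf* is a new node whose only edge goes to the node it is attached to. The resulting graph $G$ is still layered.

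### B. Inapproximation for layered graphs

**Lemma 1:** The number of wires is at most $(B+1)e^{1+L/D}$.

*Proof:* Let $N_t$ be the number of wires born at stages up to $t$. Then $N_t=1$ for $0\le t<D$, and
$$N_t=N_{t-1}+\lceil N_{t-D}/B\rceil\qquad (D\le t<L+D).$$
We show by induction that $N_t+B\le(B+1)e^{t/D}$. This is clear for $t<D$. For larger $t$,
$$N_t+B\le (N_{t-1}+B)+\frac{N_{t-D}+B}{B}\le (B+1)e^{t/D}\Big(e^{-1/D}+\frac1{eB}\Big).$$
The last factor is at most 1, because $e^{-1/D}\le D/(D+1)$ and $eB\ge D+1$. Every wire is born before stage $L+D$, which gives the bound. ■

**Lemma 2:** For a yes-instance, $OPT\le(2D/e+4)\,|U|M$.

*Proof:* Let $S_{p_1},\dots,S_{p_h}$ cover $U$. In every test, choose parents as follows.

- In ladder $i$, the nodes of $\Pi_{p_i}$ follow that path.
- In ladder $i$, node $a_{p_i}$ sends to $b_{p_i}$, which sends to the collector.
- The element node of $u$ picks an $i$ with $u\in S_{p_i}$ and sends to $a_{p_i}$ in ladder $i$.

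All other nodes take an arbitrary outgoing edge. Since $G$ is layered, this is a data gathering tree.

The route of each start node passes through all tests of its wire and then reaches $r$. Hence there is exactly one branch per wire. Every element node is routed to the collector of its test. So the branch of a wire contains at most $Y+B|U|M$ leaves, namely those of its start node and those of the at most $B$ tests that feed this start node.

A node owned by a test lies either in the branch of the test's wire or in the branch of the test's collector. So the non-leaf nodes of a branch are owned by its start node, by the at most $L$ tests of its wire, or by the at most $B$ tests that feed it. There are at most $(L+B+1)W=M$ such nodes.

Each branch therefore has at most
$$Y+B|U|M+M\le(\alpha D+B+2)\,|U|M$$
nodes. The lemma follows from $\alpha<1/e$ and $B\le D/e+2$. ■

**Lemma 3:** For a no-instance, $OPT\ge\alpha L\,|U|M$.

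*Proof:* Fix a data gathering tree, and let $Q$ be the route of the initial start node. Put $g=\alpha|U|M$. Suppose that $Q$ reaches the input of a test of stage $t$. There are two cases.

*Case (i): $Q$ leaves the test through its collector.* The $Y\ge Dg$ leaves of the collector lie in the branch of $Q$. The route then reaches the input of a test of stage $t+D$, or reaches $r$ if $t+D\ge L$.

*Case (ii): $Q$ leaves the test through its output.* In each ladder, $Q$ goes from $a_0$ to $b_{R+1}$ and uses exactly one rung or bypass. If this is rung $p$ or bypass $p$, then $Q$ contains every node of $\Pi_p$. We say that the ladder selects $S_p$.

Let $u$ be an element outside all the selected sets. The route of its element node first goes to a node $a_q$ of some ladder, where $u\in S_q$. If this ladder selects $S_p$, then $q\ne p$.

- If $q<p$, then $a_q$ lies on $\Pi_p$.
- If $q>p$, the route must leave the upper rail. It does so into a node $b_j$ with $j\ge q>p$, which lies on $\Pi_p$.

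Either way, the element node and its $M$ leaves lie in the branch of $Q$. At most $h$ sets are selected, so there are at least $\alpha|U|$ such elements. They contribute at least $g$ leaves. The route $Q$ then reaches the input of a test of stage $t+1$, or reaches $r$ if $t+1=L$.

In both cases the branch gains at least $g$ leaves for each stage by which $Q$ advances. No leaf is counted twice, and $Q$ advances by at least $L$ stages in total. ■

**Theorem 1:** For every fixed $0<\varepsilon<\frac12$, 1-minDGS on layered graphs has no polynomial-time $(\frac12-\varepsilon)\ln n$-approximation, unless $\mathcal P=\mathcal{NP}$.

*Proof:* Choose constants $\alpha<1/e$ and $D$ such that
$$\frac{\alpha D}{2D/e+4}>\frac{1-\varepsilon}{2}.$$
This is possible because the left side tends to $\frac12$ as $\alpha\to1/e$ and $D\to\infty$. Next choose a positive integer $C$ with $\frac{1-\varepsilon}2\,C\ge(\frac12-\varepsilon)(C+8)$.

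Given a coverage instance, put $\sigma=|U|+R$ and $L=D\lceil C\ln\sigma\rceil$. Then $\Lambda=O(\sigma^2)$ and $M=O(L^2\sigma^6)$. One wire, together with its leaves, has at most
$$(L+1)W+L|U|M+Y=O(L^3\sigma^7)$$
nodes. By Lemma 1 there are $O(\sigma^C)$ wires. So $G$ is built in polynomial time, and $n\le\sigma^{C+8}$ for large $\sigma$.

The ratio between the bounds of Lemmas 3 and 2 is
$$\frac{\alpha L}{2D/e+4}>\frac{1-\varepsilon}{2}\,C\ln\sigma\ge\Big(\frac12-\varepsilon\Big)\ln n .$$
An algorithm with the stated ratio would therefore distinguish yes-instances from no-instances. ■

**Corollary 1:** The same lower bound holds in undirected networks if every route is required to be a minimum-hop path to $r$.

*Proof:* Forget the edge directions in a layered network. A node of $X_i$ is at distance exactly $i-1$ from $r$. So the minimum-hop trees are precisely the data gathering trees of the layered network. ■

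## III. Undirected graphs

When arbitrary trees are allowed, the test of Section II fails in an undirected graph, because a route can use an element node as a cheap shortcut between ladders. We now give a construction in which every shortcut is as expensive as failing the test. We then apply it in two ways.

### A. The construction

Let $P$ be a set of nodes, called *ports*. A *formula on $P$* is a CNF formula $\Phi$ with at most three literals per clause, in which each variable is owned by exactly one port. Every port owns at least one variable, and every variable occurs in $\Phi$.

We write $\|\Phi\|$ for the number of literal occurrences. For $Z\subseteq P$, the formula $\Phi[Z]$ consists of the clauses all of whose variables are owned by ports in $Z$.

Start with a set $P_0$ of ports, each adjacent to a *heavy* node of its own. For $\ell=0,\dots,L-1$, stage $\ell$ takes a formula $\Phi_\ell$ on $P_\ell$ and adds the following.

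1. For each $p\in P_\ell$, owning $x_1,\dots,x_j$, put $c_0=p$ and add *junctions* $c_1,\dots,c_j$. Write $p^+=c_j$. Join $c_{i-1}$ to $c_i$ by two internally disjoint paths, the *sides* of the literals $x_i$ and $\bar x_i$. The inner nodes of a side are one *occurrence node* for each occurrence of its literal, followed by one spare node adjacent to $c_i$.
2. For each clause, add a heavy *clause node* adjacent to the occurrence nodes of that clause.
3. For each occurrence node, add a heavy *exit node* adjacent to it and to a new port.

The set $P_{\ell+1}$ consists of the nodes $p^+$ and the new ports. Thus
$$|P_{\ell+1}|=|P_\ell|+\|\Phi_\ell\|. \tag{1}$$

After the last stage, join $r$ to every port of $P_L$. Let $M$ be the number of nodes created so far, and attach to each heavy node a pendant path of $M$ new nodes. This completes $G$.

The graph $G-r$ has maximum degree at most four. Stage $\ell$ adds at most $7\|\Phi_\ell\|$ nodes, so $M\le7|P_L|$ and
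$$n\le M^2\le49|P_L|^2. \tag{2}$$
A pendant path always lies in the branch of its heavy node, and no route enters it from outside.

**Lemma 4:** If every $\Phi_\ell$ is satisfiable, then $OPT\le3M$.

*Proof:* Fix satisfying assignments and choose parents as follows.

- Each junction $c_{i-1}$ is routed to $c_i$ along the side of the false literal. The ports of $P_L$ send to $r$.
- On the side of a true literal, each occurrence node sends to its exit node, and the spare node sends to $c_i$.
- Each clause node sends to one of its occurrence nodes whose literal is true.
- Each exit node, and each initial heavy node, sends to its port.

Every route moves forward through the stages and ends at $r$. Distinct exit nodes and initial heavy nodes reach distinct ports of $P_L$. Distinct clause nodes are routed through distinct exit nodes. So a branch contains at most two heavy nodes. It has at most $2M$ nodes on pendant paths and at most $M$ other nodes. ■

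For the lower bound, fix an arbitrary data gathering tree. Let $V_\ell$ be the set of nodes created in the initial step and in stages $0,\dots,\ell-1$. A route can leave $V_\ell$ only from a port of $P_\ell$.

At level $\ell$, *charge* each heavy node of $V_\ell$ to the first port of $P_\ell$ on its route. Call $p\in P_\ell$ *rich* if at least $\ell+1$ heavy nodes are charged to it. Every port of $P_0$ is rich. If some port of $P_L$ is rich, the tree costs at least $(L+1)M$.

For $p\in P_\ell$ with $\ell<L$, let $\mathrm{next}(p)$ be the first port of $P_{\ell+1}$ on the route of $p$.

**Lemma 5:** Let $Z$ be the set of rich ports $p\in P_\ell$ for which $\mathrm{next}(p)$ is not rich. Then $\Phi_\ell[Z]$ is satisfiable.

*Proof:* Take $p\in Z$. The route of a heavy node charged to $p$ stays in $V_\ell$ until it reaches $p$, and $V_\ell$ is disjoint from $P_{\ell+1}$. So that node is charged to $\mathrm{next}(p)$ at level $\ell+1$. There are at least $\ell+1$ such nodes, and $\mathrm{next}(p)$ is not rich. Hence

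$$\text{every heavy node charged to }\mathrm{next}(p)\text{ was charged to }p. \tag{3}$$

Let $Q_p$ be the route from $p$ up to $\mathrm{next}(p)$. It lies in $V_{\ell+1}$. A heavy node on $Q_p$ would be charged to $\mathrm{next}(p)$. As a proper ancestor of $p$, it would not be charged to $p$. By (3), $Q_p$ therefore contains no heavy node.

Delete the heavy nodes from the subgraph induced by $V_{\ell+1}$. The component of $p$ is a chain of two-sided blocks, and its only port in $P_{\ell+1}$ is $p^+$. So $Q_p$ is a simple path from $p$ to $p^+$ in this chain. It traverses exactly one whole side for each variable owned by $p$. Set the literal of each traversed side to false. Doing this for all $p\in Z$ assigns every variable of $\Phi_\ell[Z]$.

Suppose that some clause of $\Phi_\ell[Z]$ is false. Then each of its occurrence nodes lies on a path $Q_p$ with $p\in Z$. One of these nodes is the parent of the clause node, so the clause node is charged to $\mathrm{next}(p)$ for some $p\in Z$. But the clause node is not in $V_\ell$, so it was not charged to $p$. This contradicts (3). ■

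### B. Inapproximation for networks that are planar without the root

We reduce from the following problem, which de Berg and Khosravi [15] proved NP-complete.

**Planar monotone 3-SAT:**
**Instance:** A CNF formula $\psi$ with at most three literals per clause, in which every clause is all positive or all negative, and a rectilinear drawing of $\psi$ without crossings. The variables are disjoint segments of a horizontal line. Positive clauses lie above the line and negative clauses below it, and each clause is joined to its variables by vertical legs.
**Question:** Is $\psi$ satisfiable?

**Lemma 6:** There is a constant $C\ge1$ with the following property. Given a 3-CNF formula $\varphi$ on $\nu\ge2$ variables, without repeated clauses, and an integer $L\ge1$, one can construct in time $\nu^{O(L)}$ an undirected network $G$ and an integer $M$ such that:

1. $G-r$ is planar with maximum degree at most four, and $\log n\le CL\log\nu$;
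2. if $\varphi$ is satisfiable, then $OPT\le3M$;
3. otherwise, $OPT\ge(L+1)M$.

*Proof:* Reduce $\varphi$ to a planar monotone instance $\psi$ with $\|\psi\|\le\nu^{O(1)}$, and discard unused variables. Apply the construction with $|P_0|=1$. At every stage, let each port own a private copy of $\psi$, with the variables in their left-to-right order. By (1), $|P_L|=(1+\|\psi\|)^L$. The size and time bounds follow from (2).

To draw the sides and clause nodes of one copy of $\psi$, replace each variable segment by its two sides, with the positive side on top. Place the occurrence nodes at the ends of the legs, ordering them along each side accordingly. This drawing has no crossings. The graph $G-r$ is obtained by repeatedly attaching such a planar piece, or a path, at a single existing node. Hence it is planar.

Item 2 is Lemma 4. If $\psi$ is unsatisfiable, then so is $\Phi_\ell[Z]$ for every nonempty $Z$. By Lemma 5, $\mathrm{next}(p)$ is then rich whenever $p$ is rich. So in every tree some port of $P_L$ is rich, which gives item 3. ■

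**Theorem 2:** Consider 1-minDGS on undirected networks in which $G-r$ is planar and has maximum degree at most four. No polynomial-time algorithm achieves

(a) any constant ratio, unless $\mathcal P=\mathcal{NP}$;

(b) ratio $(\log n)^{1-\varepsilon}$ for a fixed $0<\varepsilon<1$, unless every problem in $\mathcal{NP}$ can be solved in quasi-polynomial time;

(c) ratio $c\log n/\log\log n$, for a suitable absolute constant $c>0$, unless ETH fails.

*Proof:* An algorithm with ratio at most $L/3$ on the network of Lemma 6 returns a tree of cost at most $LM$ exactly when $\varphi$ is satisfiable. It thus decides 3-SAT in time $\nu^{O(L)}$. It remains to choose $L$.

For (a), take $L$ to be a sufficiently large constant.

For (b), take $L=\lceil(\log\nu)^{2/\varepsilon}\rceil$. For large $\nu$,
$$(\log n)^{1-\varepsilon}\le CL^{1-\varepsilon}\log\nu\le \frac{CL}{\log\nu}\le \frac L3,$$
and $\nu^{O(L)}$ is quasi-polynomial.

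For (c), take $L=\lceil\sqrt\nu\,\rceil$. Since $x/\log x$ is increasing for $x\ge e$, for large $\nu$ we have
$$\frac{\log n}{\log\log n}\le\frac{CL\log\nu}{\log(CL\log\nu)}\le2CL.$$
With $c=1/(6C)$, 3-SAT would be solved in time $2^{O(\sqrt\nu\log\nu)}$, contrary to ETH. ■

### C. A growing lower bound from a polynomial reduction

The reduction of Lemma 6 is polynomial only for constant $L$, because every port receives the whole formula. We now give each port a small part of it, at the price of planarity. We use two known facts.

*Gap 3-SAT* [13, Proposition 2.1.2]. There is a constant $\eta>0$ for which the following problem is NP-hard. The input is a 3-CNF formula $\varphi$ with $m$ clauses, in which every variable appears in five clauses. The task is to decide whether $\varphi$ is satisfiable or every assignment violates at least $\eta m$ clauses. In the second case we call $\varphi$ *far from satisfiable*.

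*Expanders* (see [17, Lemma 2.1]). There are constants $d$ and $\gamma>0$ such that, for every $m$, one can build in polynomial time a $d$-regular multigraph on $m$ vertices in which every set $A$ of at most $m/2$ vertices has at least $\gamma|A|$ neighbors outside $A$.

**Lemma 7:** There is an integer constant $C_1\ge1$ with the following property. Let $\varphi$ be as above, let $s\ge1$ be an integer, let $0<\delta\le\frac12$, and let $P$ be a set of at most $sm$ ports. In time polynomial in $ms/\delta$ one can construct a formula $\Phi$ on $P$ such that:

1. $\|\Phi\|\le m(s/\delta)^{C_1}$;
2. if $\varphi$ is satisfiable, then so is $\Phi$;
3. if $\varphi$ is far from satisfiable, then $\Phi[Z]$ is unsatisfiable whenever $|Z|\ge\delta sm$.

*Proof:* Identify the clauses of $\varphi$ with the vertices of the expander. Adding its neighbors enlarges a set by a factor of at least $1+\gamma$, until it has more than $m/2$ vertices. So there is $t=O(\log(1/\delta))$ such that any set of at least $\delta m$ vertices and any set of at least $\eta m$ vertices are at distance at most $t$. A ball of radius $t$ has at most $\Delta=(d+1)^t=\delta^{-O(1)}$ vertices.

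Place the ports on the vertices, at most $s$ on each. A port placed at $i$ *sees* the clauses within distance $t$ of $i$. It owns a private copy of every variable in those clauses, and $\Phi$ contains those clauses written on its copies. In addition, for every two copies $x',x''$ of the same variable, $\Phi$ contains the clauses $x'\vee\bar x''$ and $\bar x'\vee x''$.

Each of the at most $3m$ variables of $\varphi$ has at most $5\Delta s$ copies. So $\|\Phi\|=O(m\Delta^2s^2)$, which gives item 1 because $s/\delta\ge2$. Item 2 follows by giving every copy the value of its original.

For item 3, suppose that $|Z|\ge\delta sm$ and that $\Phi[Z]$ has a satisfying assignment. The ports of $Z$ occupy at least $\delta m$ vertices. By the choice of $t$, fewer than $\eta m$ clauses are seen by no port of $Z$. All copies of a variable that are owned by ports of $Z$ have the same value. These values, extended arbitrarily, give an assignment for $\varphi$ that satisfies every clause seen from $Z$. So $\varphi$ is not far from satisfiable. ■

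**Theorem 3:** There is a constant $c>0$ such that 1-minDGS on undirected networks has no polynomial-time $c\log\log n$-approximation, unless $\mathcal P=\mathcal{NP}$. This holds even if $G-r$ has maximum degree at most four.

*Proof:* Apply the construction with $|P_0|=m$. At stage $\ell$, take $\Phi_\ell$ from Lemma 7 with
$$s_\ell=\Big\lceil\frac{|P_\ell|}m\Big\rceil,\qquad \delta_\ell=\frac1{2(2L)^\ell s_\ell}.$$
If $\varphi$ is satisfiable, then $OPT\le3M$ by Lemma 4.

Now let $\varphi$ be far from satisfiable, and suppose that some tree costs less than $(L+1)M$. Each of its branches has at most $L$ heavy nodes. We show by induction that $P_\ell$ has at least $m/(2L)^\ell$ rich ports. This holds for $\ell=0$.

By Lemmas 5 and 7, fewer than $\delta_\ell s_\ell m=\frac12m/(2L)^\ell$ rich ports $p\in P_\ell$ have $\mathrm{next}(p)$ not rich. So at least $\frac12m/(2L)^\ell$ rich ports have $\mathrm{next}(p)$ rich. At most $L$ of them share the same value of $\mathrm{next}(p)$, since they lie in one branch and are charged with disjoint nonempty sets of heavy nodes. This completes the induction.

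It follows that some port of $P_L$ is rich, contradicting the assumed cost. Hence $OPT\ge(L+1)M$.

It remains to bound the size. By (1) and Lemma 7,
$$s_{\ell+1}\le s_\ell+(s_\ell/\delta_\ell)^{C_1}\le\big(2(2L)^Ls_\ell^2\big)^{C_1+1}.$$
Therefore $\log s_{\ell+1}\le2(C_1+1)(\log s_\ell+L^2)$. Since $s_0=1$, we obtain $\log s_L\le C_2^{\,L}$ for a constant $C_2>1$.

Take $L=\lfloor\log\log m/\log C_2\rfloor$. Then $s_L\le m$, so $n\le49m^4$ by (2), and the reduction runs in polynomial time. Its gap is $(L+1)/3=\Omega(\log\log n)$. ■

## IV. Conclusion and Future Work

Balancing a data gathering tree remains hard without directed cycles, and also without one-way links. If $\mathcal P\ne\mathcal{NP}$, the best ratio for layered networks lies between $(\frac12-o(1))\ln n$ and $1+\ln n$. The exact constant is open.

For undirected networks, two questions remain. One is whether ratio $O(\log n/\log\log n)$ can be achieved, which would match Theorem 2(c). The other is whether more than $\Omega(\log\log n)$ follows from $\mathcal P\ne\mathcal{NP}$ alone.
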